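# Universal Mixing Phases and Metastable Droplets for $p$-Spin Ferromagnets on Regular Hypergraphs with Small Codegrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Glauber dynamics for the $p$-spin Curie-Weiss model on $N$ vertices mixes in time $\Theta(N\log N)$ whenever a certain function $H_{\beta,h,p}$ has a single stationary point $m_*$, with negative curvature. Every regular ferromagnetic $p$-uniform hypergraph gives rise to the same function. We ask which part of this fast phase is shared by all such hypergraphs with small codegrees, and answer the question for $p\ge3$ and $h\ge0$. Apart from boundary curves, there is exactly one new obstruction: the *two-spin* Curie-Weiss model with coupling $p\beta m_*^{p-2}$ and field $h$ may be metastable. If it is not, every regular ferromagnet with sufficiently small codegrees, sparse or dense, mixes in time $\Theta(N\log N)$, and its spectral gap is close to a universal value. If it is, some regular hypergraphs of bounded degree and codegrees at most two mix in time $e^{\Omega(N)}$. For even $p$, this covers the whole parameter plane by symmetry. Still assuming small codegrees, we also find the sharp thresholds for fast mixing in every constant field of either sign, and in bounded site-dependent fields with couplings of either sign. The second threshold is $p-1$ times that of Dobrushin's condition.

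## 1. Introduction

Mean-field models are studied largely because they are expected to describe all systems in which each spin interacts weakly with many others. In this paper we test that expectation for the mixing time of Ising models with higher-order interactions.

Fix $p\ge3$. For a vector $x$ and a set $S$ of indices, write $x_S:=\prod_{i\in S}x_i$. Given couplings $J=(J_e)$ indexed by the $p$-subsets of $[N]$, the $p$-spin Ising model is
$$
\mu(\sigma)\propto\exp\Big\{p\beta\sum_eJ_e\sigma_e+\sum_ih_i\sigma_i\Big\},\qquad\sigma\in\{-1,1\}^N. \tag{1.1}
$$
Unless we say otherwise, $h_i=h$ for all $i$. A step of the Glauber dynamics resamples a uniformly chosen spin from its conditional law. We write $t_{\rm mix}(\varepsilon)$ for the worst-case total variation mixing time, and $\mathrm{gap}$ for the spectral gap.

We say that $J$ has *codegrees at most $\eta$* if $\sum_{e\ni i,j}|J_e|\le\eta$ for all $i\ne j$. We call $J$ an *$\eta$-regular ferromagnet* if, in addition,
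$$
J_e\ge0\ \text{ for all }e,\qquad\Big|\sum_{e\ni i}J_e-1\Big|\le\eta\ \text{ for all }i.
$$
For example, take a $\Delta$-regular hypergraph in which any two vertices share at most $\eta\Delta$ edges, and put $J_e=1/\Delta$ on its edges. The degree may stay bounded as $N\to\infty$. The complete hypergraph gives the $p$-spin Curie-Weiss model, up to a bounded change in the exponent.

All these models have the same mean-field functions:
$$
H(x)=H_{\beta,h,p}(x):=\beta x^p+hx-I(x),\qquad\lambda(x):=\tanh(p\beta x^{p-1}+h),
$$
where $I(x):=\frac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}$. The stationary points of $H$ are the fixed points of $\lambda$, and at such a point $\lambda'=1+(1-x^2)H''$.

Extending the case $p=2$ of Levin, Luczak and Peres (2010), Samanta, Mukherjee and Zhang (2024), henceforth [SMZ], described the Curie-Weiss mixing phases in terms of $H$. Mixing takes time $\Theta(N\log N)$ on the set $\mathfrak R_p$ of *$p$-locally regular* points, where $H$ has a single stationary point $m_*$ and $H''(m_*)<0$. It takes exponential time on the set $\mathfrak C_p$ of *$p$-locally critical* points, where $H$ has several local maximizers. The region $\mathfrak C_p$ begins at
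$$
\hat\beta_p:=\frac1{2(p-1)}\Big(\frac p{p-2}\Big)^{(p-2)/2}.
$$
Our question is: *on which part of $\mathfrak R_p$ does every regular ferromagnet mix fast?*

In equilibrium, broad universality results are available. See Basak and Mukherjee (2017) for pair interactions, and Bhattacharya, Deb and Mukherjee (2023) for dense multilinear models. For the dynamics with $p=2$, Mossel and Sly (2013) proved fast mixing on all bounded-degree graphs up to the zero-field tree threshold. Boban et al. (2026) recently came close to the tree threshold for colorings and antiferromagnetic Potts models of large degree. Sharp results for particular higher-order models include Bhamidi, Bresler and Sly (2011) on exponential random graphs. Codegrees play a role in the work of Hermon, Sly and Zhang (2019) on hypergraph independent sets.

For general $p$-spin models, the mixing criteria that we know of require high temperature. When $\sum_{e\ni i}|J_e|\le1$, Dobrushin's condition asks for $p(p-1)\beta<1$ (Simon, 1979). The Fourier criterion of Holley and Stroock (1976) avoids the factor $p-1$, but needs the total strength of the interaction at each site to be small. Anari et al. (2024) assume a small Hessian. Mikulincer and Piana (2024) treat tensors of small injective norm, and suggest that in their normalization Curie-Weiss is the worst case.

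To describe our answer, define for $(\beta,h)\in\mathfrak R_p$ with $h\ge0$
$$
\kappa:=p\beta\,m_*^{p-2},\qquad g(\kappa):=\max_{0\le s<1}\{\kappa s-\tanh^{-1}s\}.
$$
Thus $g(\kappa)=0$ for $\kappa\le1$, and $g(\kappa)=\sqrt{\kappa(\kappa-1)}-\tanh^{-1}\sqrt{1-1/\kappa}$ for $\kappa>1$. For $h>0$, the inequality $h<g(\kappa)$ says precisely that the two-spin function $H_{\kappa/2,h,2}$ has two local maximizers. We distinguish two kinds of points in $\mathfrak R_p$.

1. **$p$-universally regular points:** those with $h=0$ or $h>g(\kappa)$. They form the set $\mathfrak U_p$.
2. **$p$-droplet points:** those with $0<h<g(\kappa)$. They form the set $\mathfrak D_p$.

The second name comes from the following picture. Suppose that a small set of vertices meets every edge in zero or two points. The other vertices hardly notice it, and have magnetization close to $m_*$. The small set then behaves as a two-spin ferromagnet with coupling $\kappa$, and can be trapped in a negative state. The main work of the paper is to show that nothing else goes wrong.

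## 2. Main Results

Throughout, $p\ge3$ and $\varepsilon\in(0,\frac12)$ are fixed. A *sparse regular family* is a sequence of $\Delta$-regular $p$-uniform hypergraphs with $\Delta$ fixed and $N\to\infty$, without repeated edges, in which two vertices share at most two edges. It carries the couplings $J_e=1/\Delta$ on its edges, so its members are $(2/\Delta)$-regular ferromagnets.

**Theorem 2.1.** *Let $\beta>0$ and $h\ge0$.*

1. *If $(\beta,h)\in\mathfrak U_p$, then for every $\delta>0$ there is $\eta>0$ such that every $\eta$-regular ferromagnet satisfies*
$$
t_{\rm mix}(\varepsilon)=\Theta(N\log N)\qquad\text{and}\qquad\big|N\,\mathrm{gap}-(1-\lambda'(m_*))\big|\le\delta.
$$
*Neither $\eta$ nor the implied constants depend on $N$ or $J$.*

2. *If $(\beta,h)\in\mathfrak D_p\cup\mathfrak C_p$, there are sparse regular families of arbitrarily large degree for which $t_{\rm mix}(\varepsilon)\ge e^{\Omega(N)}$.*

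In Appendix A we show that $\mathfrak U_p$ is the complement of the closure of $\mathfrak D_p\cup\mathfrak C_p$ in the half-plane $h\ge0$. So only boundary curves are left undecided there. For even $p$, flipping all spins extends the theorem to $h<0$.

The droplet region is large. As $\beta\to\infty$, fast mixing is universal only for fields above
$$
p\beta-\tfrac12\log(4p\beta)-\tfrac12+o(1).
$$
For odd $p$, by contrast, the Curie-Weiss model mixes fast for all fields above a threshold that tends to $0$. For instance, $(\beta,h)=(1,1)$ is a $3$-droplet point. At $h=0$, on the other hand, no part of $\mathfrak R_p$ is lost.

Our second result gives the thresholds that hold for all fields.

**Theorem 2.2.**

1. *If $\beta<\hat\beta_p$ and $h\in\mathbb R$, there is $\eta>0$ such that every $\eta$-regular ferromagnet has $t_{\rm mix}(\varepsilon)=\Theta(N\log N)$.*

2. *If $\beta<1/p$, there is $\eta=\eta(p,\beta)>0$ with the following property. Let $J$ have arbitrary signs, codegrees at most $\eta$, and $\sum_{e\ni i}|J_e|\le1$ for all $i$. Then $t_{\rm mix}(\varepsilon)=\Theta(N\log N)$ for all fields with $\max_i|h_i|\le B$, with constants depending only on $p,\beta,B,\varepsilon$.*

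*Both thresholds are sharp. For $\beta>\hat\beta_p$ with a suitable constant field, and for $\beta>1/p$ with suitable bounded site-dependent fields, there are sparse regular families of arbitrarily large degree with $t_{\rm mix}(\varepsilon)\ge e^{\Omega(N)}$.*

The usual methods meet three difficulties on $\mathfrak U_p$. The dynamics is not monotone. Pinning spins can leave a two-spin model with coupling $p\beta>1$, which rules out criteria that must hold under every pinning. Finally, on a sparse hypergraph one disagreement shifts the neighboring local fields by a total of about $p(p-1)\beta$, which is too much for one-step path coupling.

We therefore keep track of signs. A disagreement crossing an edge is multiplied by the other $p-2$ spins of that edge. We show that these spins are almost invisible in the configuration at a later time, so that they can be averaged out.

## 3. Proof of Theorem 2.1

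### 3.1. Proof for $p$-universally regular points

We begin with an estimate for the general model (1.1), with arbitrary signs and fields. Put $w_e:=p\beta J_e$, $c_{ij}:=\sum_{e\ni i,j}|w_e|$ for $i\neq j$, and $c_{ii}:=0$. After rescaling $\eta$ by a constant, we assume that
$$
\sum_{e\ni i}|w_e|\le\Lambda,\qquad c_{ij}\le\eta,\qquad\text{so that}\qquad\sum_jc_{ij}\le A:=(p-1)\Lambda.
$$
For $x\in[-1,1]^N$, let
$$
\varphi_i(x):=h_i+\sum_{e\ni i}w_ex_{e\setminus i},\qquad\lambda_i(x):=\tanh\varphi_i(x).
$$
Note that $|\partial\varphi_i/\partial x_j|\le c_{ij}$. For $f$ on $\{-1,1\}^N$, let $\partial_jf$ be half the difference between its values at $\sigma_j=1$ and $\sigma_j=-1$, and put $\|\nabla f\|:=\max_{j,\sigma}|\partial_jf(\sigma)|$.

If $P$ is the Glauber kernel, the continuous-time dynamics has generator
$$
\mathcal L=N(P-\mathrm{Id})=\sum_i(\lambda_i-\sigma_i)\partial_i
$$
and semigroup $P_t$. We compare it with the mean-field flow
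$$
\dot x_i(t)=\lambda_i(x(t))-x_i(t),\qquad x(0)=\sigma.
$$
The notation $o(1)$ refers to $\eta\to0$, with $p$, $\Lambda$ and the parameters $T,r$ below fixed. It is uniform in $N$, $J$, the fields and $\sigma$.

**Lemma 3.1.** *Let $W\subseteq[N]$ with $|W|\le r$. Let $X$ be the continuous-time dynamics from $\sigma$, modified by at most $r$ prescribed flips of spins in $W$ at deterministic times in $[0,T]$. Let $Z$ be the process from $\sigma$ with independent coordinates, in which spin $i$ is refreshed at rate one with mean $\lambda_i(x(t))$, and the same flips are made. Then:*

*(a) $\mathbb E|\varphi_i(X_t)-\varphi_i(x(t))|=o(1)$, uniformly in $i$ and $t\le T$.*

*(b) The law of $(X_t)_{t\le T}$ is within $o(1)$ in total variation of that of a process $Y$ whose coordinates in $W$ are those of $Z$, and whose other coordinates are independent of these.*

*Proof.* For (a) we use the standard coupling from propagation of chaos (Sznitman, 1991). Let $Z^0$ be $Z$ without the flips, and drive $X,Z,Z^0$ by the same clocks and uniform variables. The coordinates of $Z^0_t$ are independent with means $x_i(t)$. By multilinearity and the Efron-Stein inequality, $\varphi_i(Z^0_t)$ has mean $\varphi_i(x(t))$ and variance at most $\sum_jc_{ij}^2\le A\eta$. Also $|\varphi_i(Z_t)-\varphi_i(Z^0_t)|\le2r\eta$.

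Let $u(t):=\max_i\mathbb E|\varphi_i(X_t)-\varphi_i(x(t))|$. A disagreement between $X_j$ and $Z_j$ can only be created by an update of $j$, so $\mathbb P(X_j(t)\ne Z_j(t))\le\frac12\int_0^tu$. Hence
$$
u(t)\le A\int_0^tu(s)\,ds+2r\eta+\sqrt{A\eta},
$$
and Gronwall's inequality gives (a).

For (b), let the coordinates of $Y$ outside $W$ follow an independent Glauber dynamics in which the spins of $W$ are frozen at their initial values. The relative entropy between two $\pm1$ variables with means $\tanh a$ and $\tanh b$ is at most $(a-b)^2/2$. Apply the chain rule to the successive updates, the clocks having the same law in both processes. The relative entropy of $X$ with respect to $Y$ is then at most
$$
\frac12\int_0^T\Big\{\sum_{i\in W}\mathbb E\big(\varphi_i(X_t)-\varphi_i(x(t))\big)^2+\sum_{i\notin W}\Big(2\sum_{l\in W}c_{il}\Big)^2\Big\}dt.
$$
The first sum is at most $2r\Lambda u(t)$, and the second is at most $4r^2A\eta$. Pinsker's inequality completes the proof. ∎

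Next, we commute the gradient with the semigroup, in the spirit of Bakry and Émery (1985). Let $s_{ij}(\sigma)$ be the average of $\operatorname{sech}^2$ between the two values taken by $\varphi_i$ as $\sigma_j$ varies. It does not depend on $\sigma_j$, and
$$
\partial_j\lambda_i=s_{ij}\sum_{e\ni i,j}w_e\sigma_{e\setminus\{i,j\}},\qquad0\le s_{ij}\le1,\qquad|s_{ij}-(1-\lambda_i^2)|\le2\eta. \tag{3.1}
$$
A *path* of length $k$ from $j$ is a sequence $\pi=(j_0,e_1,j_1,\dots,e_k,j_k)$ with $j_0=j$, in which $j_{a-1}$ and $j_a$ are distinct elements of $e_a$. Put
$$
w(\pi):=\prod_aw_{e_a},\qquad S_a:=e_a\setminus\{j_{a-1},j_a\}.
$$
The paths of length $k$ from $j$ have total absolute weight at most $A^k$.

**Lemma 3.2.** *For all $f$, $j$, $\sigma$ and $T$,*
$$
\partial_jP_Tf(\sigma)=e^{-T}\sum_{k\ge0}\sum_\pi w(\pi)\int_{0<t_1<\dots<t_k<T}\mathbb E\Big[\partial_{j_k}f(X_T)\prod_{a=1}^k s_{j_aj_{a-1}}(X_{t_a})\prod_{l\in S_a}X_l(t_a)\Big]dt. \tag{3.2}
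$$
*Here $\pi$ runs over the paths of length $k$ from $j$, and $X$ is the dynamics from $\sigma$ with the spin $j_{a-1}$ flipped at time $t_a$, for each $a$.*

*Proof.* Let $\sigma^j$ be $\sigma$ with spin $j$ flipped. The product rule $\partial_j(uv)(\sigma)=u(\sigma)\partial_jv(\sigma)+\partial_ju(\sigma)v(\sigma^j)$ gives
$$
\partial_j\mathcal Lf(\sigma)=(\mathcal L-1)\partial_jf(\sigma)+\sum_{i\ne j}\partial_j\lambda_i(\sigma)\,\partial_if(\sigma^j).
$$
By Duhamel's formula,
$$
\partial_jP_Tf=e^{-T}P_T\partial_jf+\int_0^Te^{-t}P_t\Big[\sigma\mapsto\sum_{i\neq j}\partial_j\lambda_i(\sigma)\,(\partial_iP_{T-t}f)(\sigma^j)\Big]dt.
$$
Iterate this identity and insert (3.1). The remainder after $k$ iterations is $O((AT)^k/k!)$. ∎

Call a path *simple* if each $e_a$ meets $\{j_0\}\cup e_1\cup\dots\cup e_{a-1}$ only in $j_{a-1}$. At a given step, the choices violating this condition have total absolute weight at most $p^2k\eta$. Hence, for fixed $k$,
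$$
\sum_{\pi\text{ not simple}}|w(\pi)|\le p^2k^2\eta A^{k-1}=o(1). \tag{3.3}
$$

Define boxes $Q_0:=[-1,1]^N$ and $Q_{n+1}:=\prod_i\lambda_i(Q_n)$. They are nested. Define also
$$
\rho(x):=\max_j\sum_{e\ni j}|w_e|\sum_{i\in e\setminus j}\big(1-\lambda_i(x)^2\big)\,|x_{e\setminus\{i,j\}}|.
$$
The following proposition reduces fast mixing to a deterministic question.

**Proposition 3.3.** *Let $\theta<1$, $0<\gamma<1-\theta$ and $n\ge0$. There are $\eta,C>0$, depending only on $p,\Lambda,n,\theta,\gamma$, such that if all $c_{ij}\le\eta$ and $\rho\le\theta$ on $Q_n$, then*
$$
\|\nabla P_tf\|\le Ce^{-\gamma t}\|\nabla f\|\qquad\text{for all }f\text{ and }t\ge0. \tag{3.4}
$$

*Proof.* Fix $T$, and normalize $\|\nabla f\|=1$. Consider a simple path of length $k$ in (3.2), and apply Lemma 3.1 with $W$ its vertex set. By (3.1) and part (a), we may replace each $s_{j_aj_{a-1}}(X_{t_a})$ by the number $1-\lambda_{j_a}(x(t_a))^2$, at a cost $o(1)$. By part (b), we may then replace $X$ by $Y$.

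The sets $S_a$ are disjoint and contain no flipped vertex. Conditioning on $Y_T$ and using independence, we get
$$
\Big|\mathbb E\Big[\partial_{j_k}f(Y_T)\prod_a\prod_{l\in S_a}Z_l(t_a)\Big]\Big|\le\prod_a\prod_{l\in S_a}\mathbb E\big|\mathbb E[Z_l(t_a)\mid Z_l(T)]\big|.
$$
Given that the clock of $l$ rings in $(t,T]$, the variables $Z_l(t)$ and $Z_l(T)$ are independent, and the first has mean $x_l(t)$. Therefore
$$
\mathbb E\big|\mathbb E[Z_l(t)\mid Z_l(T)]\big|\le\min\{1,\ |x_l(t)|+e^{-(T-t)}\}.
$$
The product of these bounds over $l\in S_a$ is at most $|x_{S_a}(t_a)|+(p-2)e^{-(T-t_a)}$.

Now sum over paths, starting with the last step. For fixed times, the simple paths of length $k$ contribute at most $\prod_aR(t_a)+o(1)$ in absolute value, where
$$
R(t):=\rho(x(t))+(p-2)Ae^{-(T-t)}.
$$
The other paths contribute $o(1)$ by (3.3). Since the $k$th term of (3.2) is bounded by $(AT)^k/k!$, we may sum over $k$ to obtain
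$$
|\partial_jP_Tf(\sigma)|\le\exp\Big\{-T+(p-2)A+\int_0^T\rho(x(t))\,dt\Big\}+o(1). \tag{3.5}
$$

Let $d_n(t)$ be the sup-norm distance from $x(t)$ to $Q_n$. We have $x_i(t)=e^{-t}\sigma_i+\int_0^te^{-(t-s)}\lambda_i(x(s))\,ds$, and the distance to a box is a convex function. Hence
$$
d_{n+1}(t)\le2e^{-t}+A\int_0^te^{-(t-s)}d_n(s)\,ds.
$$
As $d_0=0$, induction gives
$$
d_n(t)\le2e^{-t}\sum_{a<n}\frac{(At)^a}{a!}. \tag{3.6}
$$
The function $\rho$ is $A(A+p)$-Lipschitz in the sup norm. So the exponent in (3.5) is at most $-(1-\theta)T+C_0$, with $C_0=C_0(p,\Lambda,n)$.

Choosing first $T$ large and then $\eta$ small, we get $\|\nabla P_Tf\|\le e^{-\gamma T}\|\nabla f\|$ for all $f$. Iterate this, and use the bound $\|\nabla P_tf\|\le e^{At}\|\nabla f\|$, which follows from (3.2), for the remaining time. ∎

For bounded fields, (3.4) implies that $N\,\mathrm{gap}\ge\gamma$ and $t_{\rm mix}(\varepsilon)=\Theta(N\log N)$. This standard deduction is Lemma B.1.

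We now return to regular ferromagnets, and write $K:=p\beta$. Define nested compact intervals by $I_0:=[-1,1]$ and
$$
I_{n+1}:=\{\tanh(h+Ky_1\cdots y_{p-1}):y_1,\dots,y_{p-1}\in I_n\}.
$$
By compactness, their intersection $I_\infty=[a,b]$ is a fixed point of this recursion.

**Lemma 3.4.** *Suppose that $I_\infty=\{m_*\}$ and $|\lambda'(m_*)|<1$. For every $0<\gamma<1-|\lambda'(m_*)|$, there are $\eta,C>0$ such that (3.4) holds for every $\eta$-regular ferromagnet.*

*Proof.* Take $\Lambda=2K$. The products of $p-1$ elements of $I_n$ form an interval, and $\varphi_i-h$ is $K(1+O(\eta))$ times a convex combination of such products of coordinates. By induction on $n$, every side of $Q_n$ lies within $o(1)$ of $I_n$.

Taking $n$ large and then $\eta$ small, we can thus make all coordinates $x_i$, and all $\lambda_i(x)$, as close to $m_*$ as we wish on $Q_n$. Then $\rho$ is as close as we wish to
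$$
(p-1)K(1-m_*^2)|m_*|^{p-2}=|\lambda'(m_*)|,
$$
and Proposition 3.3 applies. ∎

**Lemma 3.5.** *If $(\beta,h)\in\mathfrak U_p$, then $I_\infty=\{m_*\}$ and $0\le\lambda'(m_*)<1$.*

*Proof.* Since $H'(0)=h\ge0$, we have $m_*\ge0$, and so $\lambda'(m_*)\in[0,1)$. Write $I_n=[a_n,b_n]$. If $|a_n|\le b_n$, then $b_{n+1}=\lambda(b_n)$, and $|a_{n+1}|\le b_{n+1}$ because $h\ge0$. Hence $|a|\le b=\lambda(b)$, which gives $b=m_*$.

If $a\ge0$, then $a=\lambda(a)$, so $a=m_*$. Suppose that $a=-s<0$. Then $m_*>0$, so $h>0$. A negative product of elements of $[a,b]$ has a negative factor, so the smallest product is $-sm_*^{p-2}$. Thus $-s=\tanh(h-\kappa s)$, that is,
$$
h=\kappa s-\tanh^{-1}s\le g(\kappa).
$$
This contradicts the definition of $\mathfrak U_p$. ∎

Lemmas 3.4, 3.5 and B.1 prove Theorem 2.1(1), except for the upper bound on the gap. For that bound, let $M:=\sum_i\sigma_i$ and
$$
\mathcal E(f,f'):=-\mu(f\mathcal Lf')=\sum_j\mu\big[(1-\lambda_j^2)\,\partial_jf\,\partial_jf'\big].
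$$
By the spectral theorem,
$$
\mathcal E(M,P_1M)\le e^{-N\,\mathrm{gap}}\,\mathcal E(M,M). \tag{3.7}
$$
We write $\approx$ for equality up to an error that can be made arbitrarily small by taking a time $T_0$ large and then $\eta$ small. By (3.6) and the proof of Lemma 3.4, we have $x_i(t)\approx m_*$ and $\lambda_i(x(t))\approx m_*$ for $t\ge T_0$, uniformly in $i$ and $\sigma$.

A sample from $\mu$ can be generated by running the dynamics for time $T_0$ from another such sample. Lemma 3.1(a) therefore gives $\mu|\lambda_j-m_*|\approx0$.

Next, average (3.2) over $\mu$, with $f=M$ and $T=1$, and apply Lemma 3.1 with the flips placed at times $T_0+t_a$. Since $\partial_{j_k}M=1$, the expectation attached to a simple path of length $k$ is $\approx\{(1-m_*^2)m_*^{p-2}\}^k$. The weights are nonnegative, and by (3.3) those of the simple paths add up to $((p-1)K)^k+o(1)$. Hence
$$
\mu(\partial_jP_1M)\approx e^{-1}\sum_k\frac{\lambda'(m_*)^k}{k!}=e^{-(1-\lambda'(m_*))}.
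$$
As $|\partial_jP_1M|\le e^A$, it follows that
$$
N^{-1}\mathcal E(M,M)\approx1-m_*^2,\qquad N^{-1}\mathcal E(M,P_1M)\approx(1-m_*^2)e^{-(1-\lambda'(m_*))}.
$$
By (3.7), $N\,\mathrm{gap}\le1-\lambda'(m_*)+\delta$ for small $\eta$. This completes the proof of Theorem 2.1(1). ∎

### 3.2. Proof for $p$-droplet and $p$-locally critical points

We construct the slow hypergraphs from random matchings, as Dyer, Frieze and Jerrum (2002) did for independent sets.

A *template* is a finite $D$-regular $p$-uniform hypergraph $(V,E)$, in which edges may be repeated, together with fields $(h_v)$. Define $\varphi_v$ and $\lambda_v$ as before, with weight $K/D$ for each edge. A *trap* is a box $Q=\prod_v[a_v,b_v]\subseteq[-1,1]^V$ such that
$$
a_v<\lambda_v(y)<b_v\qquad\text{for all }v\in V\text{ and }y\in Q.
$$

**Lemma 3.6.** *Suppose that a template has two disjoint traps. Then, for all large $d$, there is a sparse regular family of degree $Dd$ on the vertex sets $V\times[n]$, with field $h_v$ on $\{v\}\times[n]$, for which $t_{\rm mix}(\varepsilon)\ge e^{\Omega(n)}$.*

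*Proof.* Let
$$
F(y):=\frac KD\sum_{e\in E}y_e+\sum_v\big(h_vy_v-I(y_v)\big),
$$
so that $\partial F/\partial y_v=\varphi_v(y)-\tanh^{-1}y_v$. For a trap $Q$, let $\partial Q$ be its boundary relative to $[-1,1]^V$. At each point of $\partial Q$, moving inwards in a suitable coordinate strictly increases $F$. So there is $\xi>0$ such that both traps satisfy
$$
\max_QF\ge\max_{\partial Q}F+4K\xi/D.
$$

For each $e\in E$, repeat the following $d$ times independently. Choose independent uniform permutations $(\tau_v)_{v\in e}$ of $[n]$, and add the $n$ edges $\{(v,\tau_v(a)):v\in e\}$, $a\in[n]$. The result is $Dd$-regular. The expected numbers of repeated edges, and of pairs lying in three edges, are $O(n^{2-p})$ and $O(n^{-1})$ respectively.

Fix $\sigma$, and let $y_v(\sigma)$ be its average on $\{v\}\times[n]$. The sum $S(\sigma)$ of the spin products over all edges has mean $dn\sum_{e\in E}y_e(\sigma)$. A transposition in one permutation changes it by at most $4$. Exposing the permutations one value at a time, Azuma's inequality gives
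$$
\mathbb P\big(|S(\sigma)-\mathbb ES(\sigma)|>\xi dn\big)\le2\exp\{-\xi^2dn/(32p|E|)\}.
$$
For large $d$, this beats the union bound over the $2^{|V|n}$ configurations. So for all large $n$ we may fix a hypergraph with no repeated edge, no pair in three edges, and $|S-\mathbb ES|\le\xi dn$ for every $\sigma$.

By Stirling's formula, the $\mu$-probability of each possible value $y$ is then proportional to $\exp\{nF(y)+\text{error}\}$, with an error of at most $K\xi n/D+O(\log n)$.

For one of the two traps, the set $G:=\{\sigma:y(\sigma)\in Q\}$ has $\mu(G)\le\frac12$. Let $G'$ be the set of configurations from which one step can leave $G$. These have $y(\sigma)$ within $2/n$ of $\partial Q$, so
$$
\mu(G')/\mu(G)\le e^{-2K\xi n/D+o(n)}.
$$
Started from $\mu(\cdot\mid G)$, the chain leaves $G$ by step $t$ with probability at most $t\mu(G')/\mu(G)$. Hence $t_{\rm mix}(\varepsilon)\ge(\frac12-\varepsilon)\mu(G)/\mu(G')$. ∎

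It remains to find templates.

Suppose first that $(\beta,h)\in\mathfrak C_p$ and $h\ge0$. Take a single edge as the template. We claim that for each local maximizer $m$ of $H$, the box $[m-\delta,m+\delta]^p$ is a trap when $\delta$ is small.

If $m=0$, then $h=0$, and the claim follows from $\tanh(K\delta^{p-1})<\delta$. Otherwise, either $p$ is even or $m>0$, so the values of $\lambda_v$ on the box lie between $\lambda(m-\delta)$ and $\lambda(m+\delta)$. Now $\lambda(x)-x$ has the sign of $H'(x)$, which changes from positive to negative at $m$ because $H$ is analytic. This proves the claim. Two local maximizers give two disjoint traps.

Now suppose that $(\beta,h)\in\mathfrak D_p$. Let $V:=\{u,v\}\cup\mathbb Z_r$, with $r\ge p$. For each $z\in\mathbb Z_r$, include

- $p$ copies of the edge $\{u,v,z+1,\dots,z+p-2\}$;
- $r-p+2$ copies of the edge $\{z+1,\dots,z+p\}$.

Every vertex has degree $pr$. At a vertex of $\mathbb Z_r$, only a fraction $(p-2)/r$ of the edges contain $u$ and $v$.

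Choose $s\in(0,1)$ with $h<\kappa s-\tanh^{-1}s$. Since $m_*>0$ and $0<\lambda'(m_*)<1$, we can choose $\delta>0$ so that $B_\delta:=[m_*-\delta,m_*+\delta]\subset(0,1)$ is mapped into its interior by $\lambda$, and
$$
\tanh\big(h-K(m_*-\delta)^{p-2}s\big)<-s. \tag{3.8}
$$
Then $B_\delta^V$ is a trap. We claim that $[-1,-s]^{\{u,v\}}\times B_\delta^{\mathbb Z_r}$ is also a trap for large $r$. At $u$ and $v$, this is (3.8). At $z\in\mathbb Z_r$, the field $\varphi_z$ is within $2K(p-2)/r$ of the interval $\tanh^{-1}\lambda(B_\delta)$, so $\lambda_z$ lies in the interior of $B_\delta$ when $r$ is large.

The two traps are disjoint, and Lemma 3.6 proves Theorem 2.1(2). ∎

## 4. Proof of Theorem 2.2

**Constant fields.** Let $\beta<\hat\beta_p$. Direct maximization gives
$$
\max_{|x|\le1}(p-1)K|x|^{p-2}(1-x^2)=\beta/\hat\beta_p<1. \tag{4.1}
$$
So $H''<0$, there is a unique stationary point $m_*$, and $|\lambda'(m_*)|<1$. Since $m_*\in I_\infty=[a,b]$, Lemmas 3.4 and B.1 show that it suffices to prove $a=b$.

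If $a\ge0$ or $b\le0$, the extreme products are $a^{p-1}$ and $b^{p-1}$. By (4.1),
$$
\tanh^{-1}b-\tanh^{-1}a=K|b^{p-1}-a^{p-1}|\le(\beta/\hat\beta_p)(\tanh^{-1}b-\tanh^{-1}a),
$$
so $a=b$.

If $a<0<b$, put $z:=\max\{-a,b\}$, $s:=\min\{-a,b\}$ and $\kappa':=Kz^{p-2}$. The products fill an interval of length $z^{p-2}(z+s)$, so
$$
\tanh^{-1}z+\tanh^{-1}s=\kappa'(z+s).
$$
This forces $\kappa'>1$ and $\tanh^{-1}z-\kappa'z\le g(\kappa')$, contradicting Lemma B.2.

**Site-dependent fields.** Let $\Lambda=K<1$. For every finite set $S$ and $y\in[-1,1]^S$,
$$
\sum_{i\in S}(1-y_i^2)\,|y_{S\setminus i}|\le1-y_S^2\le1. \tag{4.2}
$$
Indeed, with $|y_i|=e^{-v_i}$, the first inequality reads $\sum_i\sinh v_i\le\sinh\sum_iv_i$. Vanishing coordinates are handled by continuity.

In the coordinates $u_j=\tanh^{-1}x_j$, inequality (4.2) gives $\sum_j|\partial\varphi_i/\partial u_j|\le\Lambda$. In these coordinates, the sides of $Q_1$ have length at most $2\Lambda$, so those of $Q_n$ have length at most $2\Lambda^n$. Since $\tanh$ is $1$-Lipschitz and the boxes are nested, $|\lambda_i(x)-x_i|\le2\Lambda^n$ on $Q_n$. Applying (4.2) once more, we get
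$$
\rho\le\Lambda+4A\Lambda^n\qquad\text{on }Q_n.
$$
This is less than $1$ for some $n=n(p,\beta)$. Proposition 3.3 and Lemma B.1 prove part (2).

**Sharpness.** For $\beta>\hat\beta_p$, there is $h>0$ with $(\beta,h)\in\mathfrak C_p$ [SMZ, Lemma A.1], and Theorem 2.1(2) applies.

For $K>1$, choose $s,\delta\in(0,1)$ with $\tanh(K(1-\delta)^{p-2}s)>s$, and $B$ with $\tanh(B-K)>1-\delta$. Take a single edge as the template, with field $0$ at two vertices and $B$ at the others. Then
$$
[s,1]^2\times[1-\delta,1]^{p-2}\qquad\text{and}\qquad[-1,-s]^2\times[1-\delta,1]^{p-2}
$$
are disjoint traps, and Lemma 3.6 applies. ∎

## 5. Discussion

For $h\ge0$, and away from boundary curves, fast mixing on all regular ferromagnets with small codegrees is decided by two Curie-Weiss models: the original one, and a two-spin model in its background. The second leaves no trace in the mean-field free energy. Indeed, by the AM-GM inequality, the function $F$ of Lemma 3.6 satisfies $F(y)\le\sum_vH(|y_v|)$ when the field is a constant $h\ge0$. On $\mathfrak D_p$, its only global maximizer is therefore the constant vector $m_*$.

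The codegree assumption in Theorem 2.1(1) cannot be replaced by smallness of the individual couplings. Take $n$ single vertices and $n$ disjoint blocks of size $p-1$, and give coupling $1/n$ to each union of a single vertex and a block. At $h=0$, the single spins and the block products form a complete bipartite Ising model, which has an exponential bottleneck for all $\beta>1/p$. On the other hand, $\mathfrak U_p$ contains $(\beta,0)$ for all $\beta<\beta_p':=\inf_{0<x<1}\tanh^{-1}(x)/(px^{p-1})$, and $\beta_p'>1/p$. We do not know whether Theorem 2.2(2) needs the codegree assumption.

We have not determined the universal region for odd $p$, $h<0$ and $\beta\ge\hat\beta_p$. There Lemma 3.4 gives a sufficient condition, but $\lambda'(m_*)$ can be less than $-1$, and we make no claim that the condition is necessary. Other open questions are the worst mixing time on the curve $h=g(\kappa)$, and whether cutoff holds throughout $\mathfrak U_p$.

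## References

- Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*.
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Basak, A. and Mukherjee, S. (2017). Universality of the mean-field for the Potts model. *Probab. Theory Related Fields* 168.
- Bhamidi, S., Bresler, G. and Sly, A. (2011). Mixing time of exponential random graphs. *Ann. Appl. Probab.* 21.
- Bhattacharya, S., Deb, N. and Mukherjee, S. (2023). Gibbs measures with multilinear forms. arXiv:2307.14600.
- Boban, M., Chen, X., Feng, W., Guo, H., Liu, J., Liu, K., Yang, X. and Zhang, X. (2026). Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.
- Dyer, M., Frieze, A. and Jerrum, M. (2002). On counting independent sets in sparse graphs. *SIAM J. Comput.* 31.
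- Hermon, J., Sly, A. and Zhang, Y. (2019). Rapid mixing of hypergraph independent sets. *Random Structures Algorithms* 54.
- Holley, R. and Stroock, D. (1976). Applications of the stochastic Ising model to the Gibbs states. *Comm. Math. Phys.* 48.
- Levin, D., Luczak, M. and Peres, Y. (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Related Fields* 146.
- Mikulincer, D. and Piana, A. (2024). Stochastic localization with non-Gaussian tilts and applications to tensor Ising models. arXiv:2412.12720.
- Mossel, E. and Sly, A. (2013). Exact thresholds for Ising-Gibbs samplers on general graphs. *Ann. Probab.* 41.
- [SMZ] Samanta, R. J., Mukherjee, S. and Zhang, J. (2024). Mixing phases and metastability for the Glauber dynamics on the $p$-spin Curie-Weiss model. arXiv:2412.16952.
- Simon, B. (1979). A remark on Dobrushin's uniqueness theorem. *Comm. Math. Phys.* 68.
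- Sznitman, A.-S. (1991). Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*.

## Appendix A. Geometry of the Universal Phase

We use two facts from [SMZ, Lemmas A.1 and A.2, and their proofs]. First, $\mathfrak R_p$ is the complement of the closure of $\mathfrak C_p$. Second, for large $\beta$, the fields $h\ge0$ with $(\beta,h)\in\mathfrak R_p$ form a half-line $(U(\beta),\infty)$. Here $U(\beta)\to0$ for odd $p$, and $U(\beta)=\max_{0\le x<1}\{Kx^{p-1}-\tanh^{-1}x\}$ for even $p$.

**Lemma A.1.** *The following hold in the half-plane $h\ge0$.*

1. *The set $\mathfrak U_p$ is the complement of the closure of $\mathfrak D_p\cup\mathfrak C_p$.*
2. *The sets $\mathfrak U_p$ and $\mathfrak R_p$ agree on the strip $\beta\le7/(5p)$, which extends beyond $\hat\beta_p$.*
3. *For large $\beta$, the sections of $\mathfrak D_p$ and $\mathfrak U_p$ are $(U(\beta),U^*(\beta))$ and $(U^*(\beta),\infty)$, where*
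$$
U^*(\beta)=K-\tfrac12\log(4K)-\tfrac12+o(1)\qquad(\beta\to\infty).
$$
*For even $p$, $U^*(\beta)-U(\beta)\to\frac12\log(p-1)$.*

*Proof.* (1) The function $m_*$ is continuous on the open set $\mathfrak R_p$, and $\kappa=0$ when $h=0$. Hence $\mathfrak U_p$ is relatively open. It is disjoint from $\mathfrak D_p\cup\mathfrak C_p$.

A point of $\mathfrak R_p$ outside $\mathfrak U_p\cup\mathfrak D_p$ has $h=g(\kappa)>0$. Increasing $\beta$ slightly increases $m_*$ and $\kappa$, and so moves it into $\mathfrak D_p$. A point outside $\mathfrak R_p$ is a limit of points of $\mathfrak C_p$. If $h=0$, then $\beta\ge\beta_p'$, and these points can be taken on the axis, since $(\beta,0)\in\mathfrak C_p$ for $\beta>\beta_p'$.

(2) If $\kappa\le1$, the point lies in $\mathfrak U_p$ by definition. If $\kappa>1$, then $h=\tanh^{-1}m_*-\kappa m_*>g(\kappa)$ by Lemma B.2.

(3) For large $K$ we have $\lambda(\frac12)>\frac12$. So $m_*>\frac12$ and $m_*\ge\tanh(2^{1-p}K)$, and $1-m_*$ is exponentially small in $K$, uniformly in $h>U(\beta)$. Consequently $\kappa=K-o(1)$ and
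$$
\frac{\partial\kappa}{\partial h}=\frac{(p-2)Km_*^{p-3}(1-m_*^2)}{1-\lambda'(m_*)}=o(1).
$$
Since $0\le g'\le1$, the function $h\mapsto h-g(\kappa)$ is strictly increasing and equals $h-g(K)+o(1)$.

For fixed $q\ge1$, expanding near $x=1$ gives
$$
\max_{0\le x<1}\{Kx^q-\tanh^{-1}x\}=K-\tfrac12\log(4qK)-\tfrac12+o(1).
$$
Use this with $q=1$, and with $q=p-1$ when $p$ is even. It shows that $h-g(\kappa)$ has exactly one zero $U^*(\beta)$ in $(U(\beta),\infty)$, with the stated asymptotics. ∎

For the example $p=3$, $\beta=h=1$, every fixed point of $\lambda$ exceeds $\tanh1>0.76$, and $\lambda'<1$ on $[0.76,1]$. So the point is locally regular, with $m_*>0.99$ and $g(\kappa)>g(2.97)>1$.

## Appendix B. Technical Results

**Lemma B.1.** *Suppose that (3.4) holds and that $|\varphi_i|\le B'$ for all $i$. Then $N\,\mathrm{gap}\ge\gamma$ and $t_{\rm mix}(\varepsilon)=\Theta(N\log N)$, with constants depending only on $C,\gamma,B',\varepsilon$.*

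*Proof.* Applying (3.4) to a nonconstant eigenfunction and letting $t\to\infty$ gives the bound on the gap.

Let $d(n)$ and $d_c(t)$ be the worst-case distances to $\mu$ in discrete and continuous time. Applying (3.4) to indicators, and joining two configurations by at most $N$ flips as in path coupling, we get $d_c(t)\le CNe^{-\gamma t}$.

To pass to discrete time, write $P=(1-\alpha)\mathrm{Id}+\alpha P'$, where $1-\alpha:=(1+e^{2B'})^{-1}$ and $P'$ is a Markov kernel. The kernels $P^{n+n'}$ and $P^nP_{n'/N}$ apply $P'$ a random number of times. These numbers are $\mathrm{Bin}(n,\alpha)+\mathrm{Bin}(n',\alpha)$ and $\mathrm{Bin}(n,\alpha)+\mathrm{Poisson}(\alpha n')$, with independent summands. Shifting $\mathrm{Bin}(n,\alpha)$ by $u$ changes its law by $O(|u|/\sqrt n)$ in total variation, and the second summands differ by $O(\sqrt{n'})$ in mean absolute value. Hence
$$
d(n+n')\le d_c(n'/N)+O\big(\sqrt{n'/n}\big).
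$$
Take $n'=\lceil2\gamma^{-1}N\log N\rceil$, and $n$ a large multiple of $n'$. This gives the upper bound.

For the lower bound, put $\bar\sigma_i:=\sigma_i-\mu(\sigma_i)$. We have $c:=\operatorname{sech}^2B'\le\mathcal E(\sigma_i,\sigma_i)\le\mathrm{Var}_\mu(\sigma_i)$. The spectral theorem and Jensen's inequality give $\mu(\bar\sigma_iP_t\bar\sigma_i)\ge ce^{-t}$. Summing over $i$, we find a configuration $\tau$ such that $f(\sigma):=\sum_i\bar\tau_i\bar\sigma_i$ satisfies
$$
\mu(f)=0,\qquad P_tf(\tau)\ge cNe^{-t},\qquad\|\nabla f\|\le2.
$$
Since $\mathcal L(u^2)-2u\mathcal Lu\le4N\|\nabla u\|^2$ for every function $u$, the variance of $f$ at any time and from any starting point is at most
$$
4N\int_0^\infty\|\nabla P_sf\|^2\,ds=O(N).
$$
The same bound therefore holds under $\mu$. By Chebyshev's inequality, $d_c(\frac14\log N)\to1$. Finally, $d_c(t)\le d(n)+\mathbb P(\mathrm{Poisson}(Nt)<n)$, so $t_{\rm mix}(\varepsilon)\ge\frac15N\log N$ for large $N$. ∎

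**Lemma B.2.** *We have $p\hat\beta_p\le e/2<7/5$. Moreover, if $K\le7/5$, $z\in(0,1)$ and $\kappa':=Kz^{p-2}>1$, then $\tanh^{-1}z-\kappa'z>g(\kappa')$.*

*Proof.* Expanding the logarithms gives
$$
\log(2p\hat\beta_p)=1+\sum_{k\ge1}\frac1{kp^k}\Big(1-\frac{2^k}{k+1}\Big)\le1.
$$
For the second claim, $1<\kappa'\le7z/5$, so $z>5/7$. On $[5/7,1)$ we have $z(1-z^2)<5/14$, so $\tanh^{-1}z-7z^2/5$ is increasing there. Hence
$$
\tanh^{-1}z-\kappa'z\ge\tfrac12\log6-\tfrac57>0.18.
$$
On the other hand, $g(\kappa')\le g(7/5)=\sqrt{14}/5-\tanh^{-1}\sqrt{2/7}<0.17$. ∎
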